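# A Randomized Interior Newton Method for Quadratic Programming: A Smoothed Bound Without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Liu proved that their interior Newton method for indefinite quadratic programming converges to a second-order point under compactness and nondegeneracy assumptions. Their theorem does not bound the number of steps. We give a different, randomized interior method that has such a bound on randomly perturbed problems with finite bounds on the variables. The Hessian, of norm at most one, and the equality constraints are arbitrary. The costs and bounds, of magnitude at most one, receive independent Gaussian perturbations of standard deviation $\sigma\le1$. With probability at least $1-\delta$, where $\delta\le\frac12$, either the problem is infeasible or the method returns an exact strict local minimizer after $(n/(\sigma\delta))^{O(\log(r+2))}$ Newton steps in real arithmetic. Here $r$ is the number of negative eigenvalues of the reduced Hessian. No nondegeneracy constant or condition number enters the bound.

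## 1. Introduction

Our subject is the local solution of

$$
\min\{q(x)=\tfrac12x^THx+c^Tx:\ x\in\mathcal F\},\qquad \mathcal F=\{x:\ Ax=b,\ l\le x\le u\}.\tag{1.1}
$$

Here $H\in\mathbb R^{n\times n}$ is symmetric, $A$ has full row rank $m<n$, and $l,u$ are finite. We scale $q$ so that $\|H\|\le1$. Let the columns of $Z$ be an orthonormal basis of $\mathrm{null}(A)$, and let $r$ be the number of negative eigenvalues of $\hat H=Z^THZ$.

In the worst case it is NP-hard to find a local minimizer [2], and CLS-complete to find even a first-order point [10]. The convergence theory of interior methods is therefore mostly asymptotic [1], [6], [17]. Coleman and Liu [6] assume a compact level set, primal nondegeneracy, and strict complementarity. They prove convergence to a point satisfying the second-order necessary conditions, at a 2-step quadratic rate if the sufficiency conditions hold there. Tseng and Ye [14] show that interior methods can miss local minimizers. Ye [18] finds an $\epsilon$-approximate first-order point in a number of steps roughly proportional to $1/\epsilon$, but such a point may be far from every local minimizer.

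Step bounds are known in other settings. Spielman and Teng [13] bound the termination of an interior method on randomly perturbed linear programs. There are smoothed bounds for local maximum cuts [3], [9], and for continuous methods under hypotheses such as convexity or gradient domination [7]. Vavasis [15] approximates the global minimum of (1.1) in time whose exponent is linear in $r$. Exact local minimization is polynomial for a subclass that admits a scalar reformulation [19]. We know of no published quasi-polynomial smoothed bound for general indefinite problems.

For an index set $I$, let $\mathcal N(I)=\{v:Av=0,\ v_i=0\ (i\notin I)\}$. A point $x\in\mathcal F$ with $I=\{i:l_i<x_i<u_i\}$ is a strict local minimizer if, for some $w$,

$$
(Hx+c+A^Tw)_i\ \begin{cases}=0,&i\in I,\\>0,&x_i=l_i,\\<0,&x_i=u_i,\end{cases}\qquad H>0\ \text{on }\mathcal N(I).\tag{1.2}
$$

We fix $H,A,b$ arbitrarily and let $(c,l,u)$ be random. For an integer $\Lambda\ge\max(2^{20},6n)$ we assume:

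**(AS1)** $\Pr\{\|(c,l,u)\|>\Lambda\}\le1/\Lambda$.

**(AS2)** Translating $(c,l,u)$ by any fixed vector $v$ changes its law by at most $\Lambda\|v\|$ in total variation.

The Gaussian model of the abstract satisfies both as soon as $\Lambda\ge1/\sigma$. Our main result, Theorem 4.5, says that with probability at least $1-2/\Lambda$, either $\mathcal F$ is empty or a point satisfying (1.2) is found in $\Lambda^{O(\log(r+2))}$ Newton steps.

The assumptions of [6] hold almost surely for feasible problems in the Gaussian model, since they fail only on finitely many proper affine sets of vectors $(c,l,u)$. On these problems we replace an asymptotic rate by exact termination, and we bound the work of the whole run. Moreover, the bound is independent of the nondegeneracy constants.

The last point matters because perturbation does not make those constants moderate. The analysis in [6] uses a bound on $\|(A\tilde VA^T)^{-1}\|$, where the diagonal matrix $\tilde V$ holds the distances to the nearest bounds. Take $A=(\frac34,(\frac34)^2,\dots,(\frac34)^n)$, and any bounds with $0.9\le u_i-l_i\le1.1$ and $0\le b-Al\le1$. Raising variables greedily to their upper bounds gives a feasible point at which at most the last two are off their bounds. At that point $\|(A\tilde VA^T)^{-1}\|$ is exponential in $n$.

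Several ingredients have precedents. Following the best candidate under a random-walk perturbation appears in online prediction [8]. Revealing random data only to the precision needed is used by Beier and Vöcking [4]. Lemma 3.1 is a perturbed form of the near-monotonicity of the central path [16]. Lemma 4.2 combines the covering of the negative eigenspace in [15] with Minty's parametrization of monotone graphs [11]. The device that removes condition numbers is to measure the unrevealed part of each bound and each cost in the scale of its own slack or multiplier.

Section 2 presents the algorithm. Section 3 shows that its iterate at a random time is nearly a second-order point. Section 4 proves exact termination, and Section 5 contains concluding remarks.

Norms are Euclidean unless marked. We write $.*$ and $./$ for componentwise operations, and $\mathbf 1$ for a vector of ones.

## 2. The Basic Algorithm

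Let $C\in\mathbb R^{2n\times n}$ be given by $Cx=(x,-x)$. For $z\in\mathbb R^n$ and *data* $d=(h,\zeta)\in\mathbb R^{2n}\times\mathbb R^{2n}$, consider the proximal subproblem

$$
\Phi(z,d)=\min_x\{\tfrac12x^THx+\zeta^TCx+\|x-z\|^2:\ Ax=b,\ Cx\ge h\}.\tag{2.1}
$$

Its objective is strongly convex with modulus one. Denote its solution by $x(z,d)$. For $\mu\ge0$, a *$\mu$-center* of $(z,d)$ is a triple $(x,s,y)$ with $Ax=b$ and

$$
s=Cx-h\ge0,\quad y\ge0,\quad s.*y=\mu\mathbf 1,\quad Z^T\big(Hx+2(x-z)+C^T(\zeta-y)\big)=0.\tag{2.2}
$$

Suppose that $h=(l,-u)$ and $C^T\zeta+\theta=c$. The gradient of $\Phi(z,d)+\theta^Tz$ is $2(z-x(z,d))+\theta$. If it vanishes, then $x(z,d)$ is a first-order point of (1.1).

The algorithm decreases this function of $z$ while $\theta$ follows a random walk. It uses the true data only at a random final time $T$. Before that time it uses substitutes drawn from nested boxes. Thus most of the fine detail of the true data remains independent of the earlier iterates.

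The parameters are

$$
L=\Lambda^{25},\quad \mu_j=\Lambda^{-6}L^{-j},\quad R_j=\Lambda^{12}\sqrt{\mu_j},\tag{2.3}
$$

$$
j_*=424\,(1+\lceil\log_2(8r+1)\rceil),\quad J=3j_*,\quad \rho=R_J.\tag{2.4}
$$

Note that $J\le\Lambda$. Write each time $t\in\{0,\dots,L^J-1\}$ with $J$ digits in base $L$. A *$j$-block* is the set of times with given first $j$ digits. The lower corner of a box $B_j\subset\mathbb R^{4n}$ is denoted by $d^j=(h^j,\zeta^j)$.

Subproblems are solved by the following standard result; see [12, Ch. 3] or [5, §11.5].

**FACT 2.1.** *Let $f$ be a convex quadratic on a bounded polyhedron defined by equations and $k\le\Lambda$ inequalities. Suppose that the slacks and the variation of $f$ are at most $\Lambda^{O(1)}$, and that a feasible point with slacks at least $\Lambda^{-O(1)}$ is known. For $0<\mu\le1$, the barrier method finds a strictly feasible point with the following properties in $O(k\log(\Lambda/\mu))$ Newton steps. Its slacks are within a factor 2 of those of the minimizer of $f-\mu\sum\log s_i$, and its value is within $2k\mu$ of the minimum of $f$.*

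With $\mu=\mu_J^3$ this gives $\hat x(z,d)$ and $\hat\Phi(z,d)$ such that

$$
\|\hat x(z,d)-x(z,d)\|\le\mu_J,\qquad 0\le\hat\Phi(z,d)-\Phi(z,d)\le\mu_J^2.\tag{2.5}
$$

For initialization, define $\mathrm{mar}(h)=\max\{\gamma:Ax=b,\ Cx-h\ge\gamma\mathbf 1\}$. Call $d^0$ *good* if $\|d^0\|\le2\Lambda$ and $\mathrm{mar}(h^0)\ge\Lambda^{-3}$. We apply Fact 2.1 to this linear program with $h=h^0$ and the extra constraint $\gamma\ge-6\Lambda$, starting from $(A^+b,-5\Lambda)$. If $d^0$ is good, this gives a point with slacks at least $\Lambda^{-3}/2$. That point starts every subproblem. We stop with failure if $\|d^0\|$ or $\|A^+b\|$ exceeds $2\Lambda$, or if no such point is found.

**Algorithm Interior-Walk**

Draw the following independently:

- a uniform time $T$;
- a walk with $\theta_0=0$ and independent $N(0,\mu_JI)$ increments in $\mathbb R^n$;
- uniform vectors $\zeta'\in[0,1]^n$ and $U\in[0,\Lambda^{-13}]^{4n}$.

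Let $d^*=(h,\zeta)$, where $h=(l,-u)$ and $\zeta=(c+\zeta'-\theta_T,\ \zeta')$. Set $B_0=d^*-U+[0,\Lambda^{-13}]^{4n}$ and $z_0=0$, and initialize as above.

For $t=0,1,\dots,T$:

1. For $j=0,\dots,J-1$ in turn, if $t$ is the first time of its $j$-block:

   (a) Set $a_j=z_t$ and $K_j=\{z:\|z-a_j\|\le R_j\}$.

   (b) Compute $\tilde s$ within a factor 2 of the slacks of the $\mu_j$-center of $(a_j,d^j)$. Set $\tilde y=\mu_j\mathbf 1./\tilde s$.

   (c) Cut each $h_i$-side of $B_j$ into the fewest equal parts of length at most $\tilde s_i/(2L^3)$. Do the same for each $\zeta_i$-side with $\tilde y_i/(2L^3)$.

   (d) Let $B_{j+1}$ be the resulting cell that contains $d^*$ if this $j$-block contains $T$. Otherwise let it be a uniformly random cell.

2. Set $d_t=d^*$ if $t=T$. Otherwise draw $d_t$ uniformly from $B_J$.

3. Compute $\hat x=\hat x(z_t,d_t)$. Let $I_t$ be the set of variables whose two slacks both exceed $2\rho$. If $t=T$, leave the loop.

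4. Let $\hat g=2(z_t-\hat x)+\theta_t$, and let $v$ minimize $v^THv$ over the unit vectors of $\mathcal N(I_t)$. The *candidates* are
$$z_0,\dots,z_t,\qquad z_t-\rho\hat g/\|\hat g\|,\qquad z_t\pm\rho v,$$
omitting any that is undefined. A candidate is *admissible* if it lies in $K_j$ for every $j$ such that $t$ and $t+1$ share a $j$-block. Let $z_{t+1}$ minimize $\hat\Phi(z,d_t)+\theta_t^Tz$ over the admissible candidates.

Finally, fix each variable outside $I_T$ at the bound nearest to $\hat x_i$. Take one Newton step to minimize $q$ on the resulting affine subset of $\{Ax=b\}$. Return the result if the columns $A_{I_T}$ have rank $m$ and (1.2) holds. Otherwise report failure.

Ties are broken by fixed Borel rules. The point $z_t$ is always admissible, and all iterates of a $j$-block lie in its ball $K_j$.

## 3. Convergence Properties of Algorithm Interior-Walk

Until Theorem 4.5 we study an *ideal experiment*. A good corner $d^0$ is fixed. All cells and all $d_t$ are drawn at random, and the run continues through all $L^J$ times. The time $T$ is uniform and independent of the run. The problem to be solved is defined from $d_T=(h_T,\zeta_T)$ by

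$$
(l,-u)=h_T,\qquad c=C^T\zeta_T+\theta_T.
$$

The *center of a $j$-block* is the exact $\mu_j$-center $(\bar x,\bar s,\bar y)$ of $(a_j,d^j)$. We express a $\mu$-center $(x,s,y)$ of any $(z,d)$ in the scale of this block:

$$
\hat s=s./\bar s,\quad \hat y=y./\bar y,\quad \hat h=(h-h^j)./\bar s,\quad \hat\zeta=(\zeta-\zeta^j)./\bar y,\quad \xi=Z^T(x-\bar x)/\sqrt{\mu_j}.
$$

Also put

$$
\phi=\hat s-\mathbf 1+\hat h,\qquad \psi=\hat y-\mathbf 1-\hat\zeta,\qquad \hat C=\sqrt{\mu_j}\,\mathrm{diag}(\bar s)^{-1}CZ.\tag{3.1}
$$

Subtracting the two systems (2.2) gives

$$
\phi=\hat C\xi,\qquad \hat C^T\psi=(\hat H+2I)\xi-2Z^T(z-a_j)/\sqrt{\mu_j}.\tag{3.2}
$$

**LEMMA 3.1.** *For every $j$-block with $j<J$:*

*(i) Each side length of $B_j$, divided by the corresponding $\bar s_i$ or $\bar y_i$, lies in $[L^{-5},\frac12]$.*

*(ii) If $z\in K_j$, $d\in B_j$ and $0\le\mu\le\mu_j$, then every $\mu$-center of $(z,d)$ satisfies*
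$$\|\hat s\|_1+\|\hat y\|_1\le5\Lambda^{24},\qquad \|\xi\|,\|\phi\|,\|\psi\|,\|\hat C^T\psi\|\le6\Lambda^{24}.$$

*(iii) $\bar s_i\ge\mu_j/(L\Lambda^6)$ for all $i$.*

*Proof.* First we show that (i) implies (ii). The entries of $\hat h,\hat\zeta$ lie in $[0,\frac12]$, and $\hat s_i\hat y_i\le1$. Hence $\phi_i\psi_i\le\frac52-\frac12(\hat s_i+\hat y_i)$. By (3.2),

$$
\phi^T\psi\ge\|\xi\|^2-2\Lambda^{12}\|\xi\|\ge\tfrac12\|\xi\|^2-2\Lambda^{24}.
$$

Therefore $\|\xi\|^2+\|\hat s\|_1+\|\hat y\|_1\le10n+4\Lambda^{24}$. Now (ii) follows from (3.1) and (3.2).

We prove (i) by induction. For $j=0$, take a feasible point $x^\circ$ with slacks $s^\circ\ge\Lambda^{-3}\mathbf 1$. Feasible points have norm at most $\|h^0\|\le2\Lambda$, so

$$
\bar y^T(s^\circ-\bar s)=\big((H+2I)\bar x+C^T\zeta^0\big)^T(x^\circ-\bar x)\le36\Lambda^2.
$$

Thus $\bar y_i\le\Lambda^6$, and clearly $\bar s_i\le\Lambda^6$. Since $\bar s_i\bar y_i=\Lambda^{-6}$, both are at least $\Lambda^{-12}$. The sides of $B_0$ have length $\Lambda^{-13}$, so (i) holds.

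Let $j\ge1$, and mark the center of the enclosing $k$-block by a superscript $k$. For $k<j$, part (ii) gives $\bar s\le L\bar s^k$ and $\bar y\le L\bar y^k$. In particular

$$
\bar s_i=\mu_j/\bar y_i\ge\bar s_i^{\,j-1}/L^2.
$$

The $h_i$-side of $B_j$ thus has length at most $\bar s_i^{\,j-1}/L^3\le\bar s_i/L$. Its length is at least

$$
\min\Big\{\Lambda^{-13},\ \min_{k<j}\frac{\bar s_i^k}{8L^3}\Big\}\ge L^{-5}\bar s_i.
$$

The $\zeta_i$-sides are handled in the same way. Finally, (iii) follows from $\bar y_i\le L\Lambda^6$. ∎

Next we show that changing the data has little effect on the objective, apart from an additive constant. Let $d^0,\dots,d^J$ be the corners in force at time $t$, and put $d^{J+1}=d_t$. Define

$$
\kappa_t=\sum_{k=0}^J(\zeta^{k+1}-\zeta^k)^Th^k,\qquad F_t(z)=\hat\Phi(z,d_t)+\theta_t^Tz-\kappa_t.
$$

Step 4 minimizes $F_t$. Since $B_0$ is small, $|\kappa_t|\le1$.

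**LEMMA 3.2.** *If $t,t'$ lie in one $j$-block, $j<J$, and $z\in K_j$, then*
$$|F_{t'}(z)-F_t(z)-(\theta_{t'}-\theta_t)^Tz|\le\mu_{j+1}.$$

*Proof.* Let $d,d'\in B_{j+1}$, and take $0$-centers $(x,s,y)$ and $(x',s',y')$ at $z$. Convexity and (2.2) give

$$
\begin{aligned}
\Phi(z,d')-\Phi(z,d)&\ge y^TC(x'-x)+(\zeta'-\zeta)^TCx'\\
&\ge y^T(h'-h)+(\zeta'-\zeta)^Ts'+(\zeta'-\zeta)^Th'.
\end{aligned}
$$

We have $|h'-h|\le L^{-3}\bar s$ and $|\zeta'-\zeta|\le L^{-3}\bar y$. By Lemma 3.1(ii), the first two terms on the last line are each at most $L^{-2}\mu_j$ in magnitude. Also

$$
|\zeta'-\zeta|^T|h'-h|\le2nL^{-6}\mu_j.\tag{3.3}
$$

Interchanging $d$ and $d'$, we conclude that

$$
|\Phi(z,d')-\Phi(z,d)-(\zeta'-\zeta)^Th|\le3\mu_{j+1}/L.\tag{3.4}
$$

The terms of $\kappa_t$ with $k\le j$ are constant on the block. By the estimate used in (3.3), the remaining terms sum to $(\zeta_t-\zeta^{j+1})^Th^{j+1}$ with error at most $2nJL^{-6}\mu_j\le\mu_{j+1}/L$.

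Now apply (3.4) with $d=d^{j+1}$ and $d'=d_t$. It shows that $F_t(z)-\theta_t^Tz$ is within $4\mu_{j+1}/L+\mu_J^2\le\mu_{j+1}/2$ of a number that does not depend on $t$ in the block. ∎

For $t<L^J-1$, let $\pi_t=\mu_{j+1}$, where $j$ is largest such that $t$ and $t+1$ share a $j$-block. Put

$$
V_t=\mathbb E F_t(z_t),\qquad D_t=F_t(z_t)-F_t(z_{t+1})\ge0,\qquad e_t=V_t-V_{t+1}+\pi_t.
$$

**LEMMA 3.3.** *We have $e_t\ge\mathbb ED_t$, $\ \sum_te_t\le\Lambda^3$, and $\mathbb E\|z_t\|^2\le\Lambda^3$.*

*Proof.* The increment $\theta_{t+1}-\theta_t$ is centered and independent of the bounded vector $z_{t+1}$. By Lemma 3.2,

$$
V_{t+1}\le\mathbb EF_t(z_{t+1})+\pi_t.\tag{3.5}
$$

This is the first claim.

Next, $\sum_t\pi_t\le\sum_{j<J}L^{j+1}\mu_{j+1}=J\mu_0\le1$. For data in $B_0$, both $\zeta$ and every feasible $x$ have norm at most $3\Lambda$. Hence

$$
F_0(0)\le30\Lambda^2,\qquad F_t(z)\ge\tfrac14\|z\|^2-\|\theta_t\|^2-30\Lambda^2.
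$$

We also have $\mathbb E\|\theta_t\|^2\le n\mu_0\le1$ and $V_t\le V_0+1$. These give the third claim, and the second follows by telescoping. ∎

From now on, $a_j,K_j,B_j$ refer to the blocks containing $T$. Call $T$ *regular* if all its digits lie between $1$ and $L-3$. Put

$$
g=2(z_T-x(z_T,d_T))+\theta_T.
$$

**THEOREM 3.4.** *In the ideal experiment, with probability at least $1-13\Lambda^{-2}$, the time $T$ is regular and*

$$
\|z_T-a_j\|\le R_j/2\quad(0\le j<J),\tag{3.6}
$$

$$
\|g\|\le3\rho,\tag{3.7}
$$

$$
v^THv\ge\Lambda^{-12}\|v\|^2\quad(v\in\mathcal N(I_T)).\tag{3.8}
$$

*Proof.* The time is irregular with probability at most $3J/L$. All events below are intersected with the event that $T$ is regular.

For $j=0$, Lemma 3.3 and $R_0=\Lambda^9$ show that (3.6) fails with probability at most $4\Lambda^{-15}$.

Let $j\ge1$ and fix a regular $T$. Let $t_0$ be the first time of its $j$-block, and $t_1$ the last time of the next $j$-block. The times from $t_0$ to $t_1+1$ lie in one $(j-1)$-block. Both $a=z_{t_0}$ and $z_T$ are admissible at time $t_1$. Therefore

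$$
|F_{t_1}(a)-F_{t_1}(z_T)|\le F_{t_1}(a)+F_{t_1}(z_T)-2F_{t_1}(z_{t_1+1}).
$$

Put $S=\sum_{t=t_0}^{t_1}e_t$. By Lemma 3.2 and (3.5), the right side has expectation at most

$$
V_{t_0}+V_T-2V_{t_1+1}+4\mu_j\le2S+4\mu_j.
$$

By Lemma 3.2 again, the difference on the left is within $2\mu_j$ of

$$
F_T(a)-F_T(z_T)+(\theta_{t_1}-\theta_T)^T(a-z_T).
$$

Given the run up to time $T$, the last term is a centered Gaussian with variance at least $\mu_j\|a-z_T\|^2$. Adding a constant to a centered Gaussian cannot decrease its mean absolute value. Hence

$$
\sqrt{2\mu_j/\pi}\ \mathbb E\|a-z_T\|\le2S+6\mu_j.
$$

There are $L^j$ blocks of level $j$, so Lemma 3.3 bounds the average of $S$ by $2\Lambda^3L^{-j}=2\Lambda^9\mu_j$. The average of $\|a-z_T\|$ is then at most $6\Lambda^9\sqrt{\mu_j}$. By Markov's inequality, (3.6) fails for this $j$ with probability at most $12\Lambda^{-3}$.

Under (3.6), all candidates within $\rho$ of $z_T$ are admissible. By Lemma 3.3,

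$$
\mathbb E[D_T;\ T\text{ regular}]\le\Lambda^9\mu_J.\tag{3.9}
$$

Keep $x=x(z_T,d_T)$ fixed in (2.1) and move $z$ to the gradient candidate. With (2.5) this gives $D_T\ge\rho\|g\|-2\rho^2$, an inequality that is trivial if $\hat g=0$. So failure of (3.7) forces $D_T>\rho^2$, which has probability at most $\Lambda^{-15}$.

Finally, consider the event that (3.6) holds and (3.8) fails. Given $T$, this event, $x$ and $v$ are independent of the increment $\theta_T-\theta_{T-1}$. The points $x\pm\rho v$ are feasible. Moving $x$ and $z$ together gives

$$
D_T\ge\rho\,|(Hx+C^T\zeta_T+\theta_T)^Tv|-\tfrac12\Lambda^{-12}\rho^2-\mu_J^2.
$$

The conditional mean of the right side is at least

$$
\Lambda^{12}\mu_J\big(\sqrt{2/\pi}-\tfrac12\big)-\mu_J^2\ge\Lambda^{12}\mu_J/4.
$$

By (3.9), the event has probability at most $4\Lambda^{-3}$. Add the bounds and use $J\le\Lambda$. ∎

## 4. Finite Termination of Algorithm Interior-Walk

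We now introduce an integer that measures how far a block is from having a settled active set. We show that it falls geometrically with the level.

A block has *defect at most $k$* if there are a partition $\{1,\dots,2n\}=\mathcal P\cup\mathcal D$ and a subspace $W\subset\mathbb R^{2n}$ of dimension at most $k$ with the following property:

$$
\mathrm{dist}\big((\phi_{\mathcal P},\psi_{\mathcal D}),W\big)\le L^{-13}\tag{4.1}
$$

for all $\xi,\psi$ and $\phi=\hat C\xi$ such that $\|\xi\|,\|\phi\|,\|\psi\|,\|\hat C^T\psi\|\le1$. The defect depends only on $\hat C$. Roughly, the slacks in $\mathcal P$ and the multipliers in $\mathcal D$ can move in only $k$ directions.

Fix a regular $T$ and a level $j$ with $j+424\le j_*$. Condition on the run up to the moment just before $B_{j+1}$ is drawn in the $j$-block of $T$. The center, the box $B_j$ and the defect of this block are then fixed. Let $\hat h,\hat\zeta$ be the scaled coordinates of $d_T$, and put

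$$
\hat\theta=Z^T\big(\theta_T+H\bar x+C^T(\zeta^j-\bar y)\big)/\sqrt{\mu_j}.
$$

A uniform point of a uniformly chosen cell is uniform in the whole box, however the partition into equal cells was selected. Thus $d_T$ is uniform on $B_j$, even given the entire walk. Since $T$ is regular, the walk gains variance at least $\mu_{j+1}$ between the start of the block and $T$. By Lemma 3.1(i),

$$
\text{the coordinates of }(\hat h,\hat\zeta,\hat\theta)\text{ are independent, with densities at most }L^5.\tag{4.2}
$$

Let $\eta=L^{-52}$. Call a triple of vectors $(\xi,\hat s,\hat y)$ *near-stationary* if, with $\phi,\psi$ defined by (3.1),

$$
\begin{gathered}
\phi=\hat C\xi,\qquad \|\hat H\xi-\hat C^T\psi+\hat\theta\|\le\eta,\qquad |\min(\hat s_i,\hat y_i)|\le\eta\ \ \forall i,\\
\|\xi\|,\|\phi\|,\|\psi\|,\|\hat C^T\psi\|\le L.
\end{gathered}\tag{4.3}
$$

An entry is *small* if its magnitude is at most $\eta$. An index $i$ is *doubly small* if both $\hat s_i$ and $\hat y_i$ are small.

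The first lemma is deterministic. It converts a large defect at a finer level into many doubly small indices at the present level.

**LEMMA 4.1.** *Suppose that (3.7) holds and that no near-stationary triple has more than $k$ doubly small indices. Then the $(j+424)$-block of $T$ has defect at most $4k$.*

*Proof.* Primes refer to the finer block. Put

$$
\tau=L^{-106},\qquad \alpha=\bar s'./\bar s,\qquad \beta=\bar y'./\bar y.
$$

Then $\alpha_i\beta_i=\tau^4$ and $\eta=L\sqrt\tau$. Partition the indices into

$$
P=\{i:\alpha_i>\tau\},\qquad D=\{i:\beta_i>\tau\},\qquad M=\{i:\alpha_i,\beta_i\le\tau\}.
$$

We have $\beta_i\le\tau^3$ on $P$ and $\alpha_i\le\tau^3$ on $D$.

Let $(\xi,\hat s,\hat y)$ represent a $0$-center of $(z_T,d_T)$ in the scale of level $j$. By (2.2),

$$
\hat H\xi-\hat C^T\psi+\hat\theta=Z^Tg/\sqrt{\mu_j},
$$

and this has norm at most $L\tau^2$. By Lemma 3.1, the triple is near-stationary. The same lemma in the finer block gives

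$$
0\le\hat s\le L\alpha,\qquad 0\le\hat y\le L\beta.\tag{4.4}
$$

Every index in $M$ is therefore doubly small, and $|M|\le k$.

Consider the ellipsoids

$$
\begin{aligned}
\mathcal E_1&=\{\phi^\circ_P:\ \phi^\circ=\hat C\xi^\circ,\ \phi^\circ_M=0,\ \|\xi^\circ\|^2+\|\phi^\circ_D\|^2\le1\},\\
\mathcal E_2&=\{\psi^\circ_D:\ \psi^\circ_M=0,\ \|\hat C^T\psi^\circ\|^2+\|\psi^\circ_P\|^2\le1\},
\end{aligned}
$$

whose semi-axes may be zero or infinite. Let $W_1,W_2$ be the spans of their semi-axes longer than $\tau^{-1/2}$. We claim that both have dimension at most $k$.

Each $e\in W_1$ equals $\phi^\circ_P$ for some $\phi^\circ=\hat C\xi^\circ$ with

$$
\phi^\circ_M=0,\qquad \|\xi^\circ\|^2+\|\phi^\circ_D\|^2\le\tau\|e\|^2.
$$

The identity $\psi^T\phi^\circ=(\hat C^T\psi)^T\xi^\circ$ gives $|e^T\psi_P|\le2L\sqrt\tau\|e\|$. Put $\omega=(\mathbf 1+\hat\zeta)_P$, whose entries lie in $[\frac12,\frac32]$. Since $\psi_P=\hat y_P-\omega$, (4.4) yields $|e^T\omega|\le\|e\|/4$. If $\hat s_P+e\ge0$, then

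$$
\|e\|\le\|\hat s\|_1+2\omega^T(\hat s_P+e)\le4\|\hat s\|_1+\tfrac12\|e\|,
$$

so $\|e\|\le40\Lambda^{24}$.

Thus $\{e\in W_1:\hat s_P+e\ge0\}$ is a nonempty bounded polyhedron. At a vertex $e$, at least $\dim W_1$ entries of $\hat s_P+e$ vanish. The triple $(\xi+\xi^\circ,\hat s+\phi^\circ,\hat y)$ is near-stationary: its residual and its slacks in $D$ change by at most $\eta/2$, and its norms remain below $L$. The vanishing entries give doubly small indices. Hence $\dim W_1\le k$.

For $e\in W_2$, choose $\psi^\circ$ in the same way. The identity $\phi^T\psi^\circ=\xi^T\hat C^T\psi^\circ$ gives $|e^T\omega|\le\|e\|/4$, now with $\omega=(\mathbf 1-\hat h)_D$. A vertex of $\{e\in W_2:\hat y_D+e\ge0\}$ gives a near-stationary triple $(\xi,\hat s,\hat y+\psi^\circ)$ with at least $\dim W_2$ doubly small indices. This proves the claim.

It remains to check (4.1) for the finer block, whose matrix is

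$$
\hat C'=\tau^2\mathrm{diag}(\alpha)^{-1}\hat C=\tau^{-2}\mathrm{diag}(\beta)\hat C.
$$

Let $\phi'=\hat C'\xi'$ with $\|\xi'\|,\|\phi'\|\le1$. Use the inner product with squared norm $\|\xi'\|^2+\|\hat C'\xi'\|^2$, and let $\xi_0$ be the orthogonal projection of $\xi'$ onto $\{\xi:(\hat C'\xi)_M=0\}$. The remainder $\xi'-\xi_0$ lies in a fixed subspace of dimension at most $|M|$.

For $\phi_0=\hat C'\xi_0$ we have $\alpha.*\phi_0=\hat C(\tau^2\xi_0)$, and hence

$$
(\alpha.*\phi_0)_P\in\sqrt2\,\tau^2\mathcal E_1.
$$

This vector is within $\sqrt2\,\tau^{3/2}$ of $W_1$. Since $\alpha_i>\tau$ on $P$, it follows that $\phi'_{P\cup M}$ is within $\sqrt{2\tau}$ of a fixed subspace of dimension at most $2k$.

Similarly, let $\|\psi'\|,\|\hat C'^T\psi'\|\le1$. Project $\psi'$ onto $\{\psi:\psi_M=0\}$, using the squared norm $\|\psi\|^2+\|\hat C'^T\psi\|^2$. The projection $\psi_0$ satisfies $(\beta.*\psi_0)_D\in\sqrt2\,\tau^2\mathcal E_2$. So $\psi'_D$ is also within $\sqrt{2\tau}$ of a fixed subspace of dimension at most $2k$.

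Take $\mathcal P=P\cup M$ and $\mathcal D=D$, and note that $2\sqrt\tau\le L^{-13}$. ∎

The next two lemmas bound the number of doubly small indices. Probabilities are conditional, as in (4.2).

**LEMMA 4.2.** *With probability at least $1-1/L$, no near-stationary triple has more than $2r$ doubly small indices.*

*Proof.* Let the columns of $Y$ be an orthonormal basis of the negative eigenspace of $\hat H$. Cover the ball of radius $L$ in $\mathbb R^r$ by at most $(5L/\sqrt\eta)^r$ closed sets of diameter $\sqrt\eta$. Fix one of these sets and an index set $M$ of size $k=2r+1$. Fix also $\hat\theta$ and the data outside $M$.

Consider the values of $(\hat h_M,\hat\zeta_M)$ that admit a near-stationary triple with $Y^T\xi$ in the chosen set and all of $M$ doubly small. Let $\Delta$ denote the difference between two such configurations. By (4.3),

$$
\Delta\phi^T\Delta\psi\ge\Delta\xi^T\hat H\Delta\xi-4L\eta\ge-5L\eta.
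$$

For $i\notin M$ we have $\Delta\phi_i\Delta\psi_i=\Delta\hat s_i\Delta\hat y_i\le8L\eta$. Indeed, all entries lie in $[-\eta,2L]$, and one entry of each pair is small. For $i\in M$ we have $\Delta\phi_i\Delta\psi_i\le-\Delta\hat h_i\Delta\hat\zeta_i+3\eta$. Therefore

$$
\Delta\hat h_M^T\Delta\hat\zeta_M\le L^2\eta.
$$

For a fixed value of $\hat h_M-\hat\zeta_M\in[-\frac12,\frac12]^k$, the possible values of $\hat h_M$ thus have diameter at most $L\sqrt\eta$. By Fubini's theorem, the set of configurations has volume at most $(L\sqrt\eta)^k$. By (4.2), its probability is at most $(L^{11}\sqrt\eta)^k=L^{-15k}$.

Summing over all choices gives at most

$$
(5L^{27})^r(2nL^{-15})^{2r+1}\le1/L.\qquad∎
$$

**LEMMA 4.3.** *Suppose that the $j$-block has defect at most $k$. With probability at least $1-2/L$, no near-stationary triple has more than $k/8$ doubly small indices.*

*Proof.* Take $\mathcal P,\mathcal D,W$ from (4.1). Call an index $i$ *exposed* if $i\in\mathcal P$ and $\hat s_i$ is small, or if $i\in\mathcal D$ and $\hat y_i$ is small.

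The ball of radius $2L$ in $W$ has an $L^{-12}$-net with at most $(5L^{13})^k$ points. For every near-stationary triple, $(\phi_{\mathcal P},\psi_{\mathcal D})$ is within $2L^{-12}$ of a net point. Given that point, (3.1) shows that an exposed index confines $\hat h_i$ or $\hat\zeta_i$ to an interval of length $6L^{-12}$. So the probability that some triple has more than $2k$ exposed indices is at most

$$
(5L^{13})^k(12nL^{-7})^{2k+1}\le1/L.
$$

The *pattern* of a triple records which entries of $\hat s$ and $\hat y$ are small. At an unexposed index it is determined by $\mathcal P$ and $\mathcal D$. Hence at most $(4n+1)^{2k}\le L^k$ patterns have at most $2k$ exposed indices.

Fix such a pattern with at least $k'=\lfloor k/8\rfloor+1$ doubly small indices. Consider the affine set of all vectors

$$
\big(\hat C\xi-s^\circ+\mathbf 1,\ \ \zeta^\circ,\ \ \hat C^T(y^\circ-\mathbf 1-\zeta^\circ)-\hat H\xi\big),
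$$

where $\xi,\zeta^\circ$ are free and $s^\circ,y^\circ$ vanish at the entries marked small. The pair $(s^\circ,y^\circ)$ has at most $2n-k'$ free entries. So this set has codimension at least $k'$.

If a triple has this pattern, then $(\hat h,\hat\zeta,\hat\theta)$ is within $L\eta$ of the affine set. To see this, absorb the small slacks into $\hat h$, the small multipliers into $\hat\zeta$, and the residual into $\hat\theta$.

Choose $k'$ orthonormal normals to the affine set. The ambient dimension is at most $5n$. By the Cauchy–Binet formula, their matrix has a $k'\times k'$ minor of magnitude at least $(5n)^{-k'/2}$. Condition on the coordinates outside that minor. By (4.2), the probability of being within $L\eta$ of the set is at most

$$
\big(2L\eta\cdot L^5\sqrt{5n}\big)^{k'}\le L^{-45k'}.
$$

The sum over patterns is at most $L^{k-45k'}\le1/L$. ∎

**LEMMA 4.4.** *In the ideal experiment, the final step returns a point with probability at least $1-14\Lambda^{-2}$.*

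*Proof.* Apply Lemma 4.2 at level $0$, and Lemma 4.3 at levels $424,848,\dots,j_*-424$. Outside an event of probability $13\Lambda^{-2}+2J/L\le14\Lambda^{-2}$, their conclusions hold together with those of Theorem 3.4.

By Lemma 4.1, the defect at level $424$ is at most $8r$, and it is at least halved every $424$ levels thereafter. So the defect at level $j_*$ is zero.

Let $\mathcal P,\mathcal D$ be the corresponding partition. Take any $0$-center with $z\in K_{j_*}$ and $d\in B_{j_*}$. Lemma 3.1 and (4.1) give $\|(\phi_{\mathcal P},\psi_{\mathcal D})\|\le L^{-12}$. By (3.1) and Lemma 3.1(iii),

$$
s_i\ge\bar s_i/4>3\rho\quad(i\in\mathcal P),\qquad y_i\ge\bar y_i/2>0\quad(i\in\mathcal D).\tag{4.5}
$$

Thus the active set is exactly $\mathcal D$ for all these $(z,d)$. By (2.5), the final step identifies it.

This active set persists as the active bounds vary over a box with nonempty interior. Hence every column of $A$ outside $I_T$ lies in the range of $A_{I_T}$, and $A_{I_T}$ has rank $m$.

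Put $x=x(z_T,d_T)$. By (3.8), $q$ has a unique minimizer $x^*$ on $x+\mathcal N(I_T)$, and the final step computes it. By (2.2), the projections of $\nabla q(x)$ and $g$ onto $\mathcal N(I_T)$ agree. So (3.7) and (3.8) give $\|x^*-x\|\le3\Lambda^{12}\rho$.

Let $z^*=x^*-\theta_T/2$. Since $z_T=x-\theta_T/2+g/2$, we have

$$
\|z^*-z_T\|\le4\Lambda^{12}\rho\le R_{j_*}/2.
$$

By (3.6), $z^*\in K_{j_*}$. By (4.5), $x(z^*,d_T)$ therefore minimizes the objective of (2.1) on $x+\mathcal N(I_T)$.

For $z=z^*$, the gradient of that objective at $x^*$ is $\nabla q(x^*)$, which is orthogonal to $\mathcal N(I_T)$. Strong convexity gives $x^*=x(z^*,d_T)$. So $x^*$ is feasible, and (2.2), (4.5) and (3.8) give (1.2). ∎

We can now return to the actual algorithm.

**THEOREM 4.5.** *Let $H$ be symmetric with $\|H\|\le1$, let $A$ have full row rank $m<n$, and let $b$ be arbitrary. Suppose that the random vector $(c,l,u)\in\mathbb R^{3n}$ satisfies (AS1) and (AS2) for an integer $\Lambda\ge\max(2^{20},6n)$.*

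*Then Algorithm Interior-Walk stops after at most $\Lambda^{O(\log(r+2))}$ Newton steps and symmetric eigenvalue computations, each of order $O(n)$. The constant in the exponent is absolute. With probability at least $1-2/\Lambda$, over the data and the choices of the algorithm, either $\mathcal F$ is empty or the algorithm returns a strict local minimizer of (1.1) that satisfies (1.2).*

*Proof.* There are at most $L^J$ iterations. Each applies Fact 2.1 at most $L^J+J+4$ times, at a cost of $O(nJ\log\Lambda)$ Newton steps each. Since $J=O(\log(r+2))$, the count follows.

We next bound the probability that $\mathcal F\ne\emptyset$ but $d^0$ is not good. Feasibility means $\mathrm{mar}(h)\ge0$, and $\mathrm{mar}(h+\gamma\mathbf 1)=\mathrm{mar}(h)-\gamma$. By (AS2),

$$
\Pr\{0\le\mathrm{mar}(h)<\Lambda^{-3}\}\le\sqrt{2n}\,\Lambda^{-2}\le\Lambda^{-3/2}.
$$

Also $\mathrm{mar}(h^0)\ge\mathrm{mar}(h)$. If $\|(c,l,u)\|\le\Lambda$ and $\|\theta_T\|\le1$, then $\|d^0\|\le2\Lambda$. So the probability in question is at most $\Lambda^{-1}+\Lambda^{-3/2}+\Lambda^{-5}$.

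The problem and the run are determined by $d^0$, $T$, the walk, $U$, and the random choices in Steps 1 and 2. We have

$$
d^0=(h,\ c+\zeta',\ \zeta')-(0,\theta_T,0)-U.
$$

Translating $(h,c+\zeta',\zeta')$ by $v$ changes its law by at most $(\sqrt2\Lambda+\sqrt n)\|v\|\le2\Lambda\|v\|$. We may therefore replace $d^0$ by a corner independent of $(T,\theta,U)$, at a cost in total variation of at most

$$
2\Lambda\,\mathbb E(\|\theta_T\|+\|U\|)\le2\Lambda^{-3/2}.
$$

After this replacement, $d^*=d^0+U$ is uniform in $B_0$ given $d^0$, $T$ and the walk. By induction along the run, it remains uniform in the last box that it selected, given everything computed so far. Each choice made by $d^*$ thus has the same conditional law as a random choice.

Given a good corner, the run up to time $T$ consequently has the law of the ideal experiment. By Lemma 4.4, the total probability of failure on a feasible problem is at most

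$$
\Lambda^{-1}+3\Lambda^{-3/2}+15\Lambda^{-2}\le2/\Lambda.\qquad∎
$$

Taking $\Lambda=\lceil\max(2^{20},6n,1/\sigma,2/\delta)\rceil$ gives the statement in the abstract. Since every returned point has been verified, the value of $\Lambda$ need not be known.

**COROLLARY 4.6.** *Run the algorithm with $\Lambda=\max(2^{20},6n)$, and double $\Lambda$ after each failure. If the hypotheses of Theorem 4.5 hold with $\Lambda_0$, then with probability at least $1-2/\Lambda_0$, either $\mathcal F$ is empty or a point satisfying (1.2) is returned within $\Lambda_0^{O(\log(r+2))}$ steps. For Lebesgue-almost every $(c,l,u)$ with $\mathcal F\neq\emptyset$, the procedure terminates with probability one.*

*Proof.* The assumptions persist as $\Lambda$ grows. For the first statement, apply Theorem 4.5 to the first run with $\Lambda\ge\Lambda_0$. For the second, apply it to a standard Gaussian law and let $\Lambda\to\infty$. That law has the same null sets as Lebesgue measure. ∎

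## 5. Concluding Remarks

For randomly perturbed costs and finite bounds, the theorem of Coleman and Liu guarantees convergence but says nothing about when the fast phase begins. Theorem 4.5 gives an exact strict local minimizer after quasi-polynomially many steps, uniformly over all $A$ and $b$ and all $H$ of norm at most one. The exponent grows only logarithmically with the number of negative eigenvalues.

Lemma 3.1(i) is the reason that no condition number appears. At every level, each bound and each cost retains an inverse-polynomial amount of randomness in the scale that matters for that constraint. This amount does not deteriorate from one level to the next.

The result has several limitations:

- It concerns a new algorithm, and gives no step bound for the iteration of [6].
- It perturbs the bounds as well as the costs, and makes no claim about an individual degenerate problem.
- The intermediate points are interior for slightly altered bounds, and need not lie in $\mathcal F$.
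- The count is in exact real arithmetic, and the constant in the exponent is far too large for computation.

We do not know whether the factor $\log(r+2)$ is necessary.
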